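# Polynomial and Exponential Circuit Imbalance Are Hard to Tell Apart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cole, Hertrich, Tao, and Végh gave a first order method for linear programming whose iteration count is polynomial in the circuit imbalance measures of the constraint matrix. The method has to guess these measures. The known inapproximability results leave room for an algorithm that computes the fractional circuit imbalance $\kappa$ in time polynomial in the input size and in $\kappa$ itself.

We show that no such algorithm exists unless P = NP, even if it may overestimate $\kappa$ almost exponentially. For matrices with $n$ columns, entries in $\{0,\pm1,\pm2\}$, and at most four nonzeros per column, it is NP-hard to distinguish $\kappa\le n^4$ from the case that $\kappa\ge 2^{n^{1-\varepsilon}}$ under every column rescaling. The same instances give such a gap for the Hoffman constant, and for the worst-case number of restarted fast gradient steps needed to solve the feasibility problem to accuracy $4^{-n}$. For a network matrix with one rational cost row, estimating $\kappa$ takes time $2^{\Omega(\kappa)}$ under the Exponential Time Hypothesis (ETH). For the max circuit imbalance of integer matrices, we prove an NP-hard gap between $2^{n^\varepsilon}$ and $2^{n^{1-\varepsilon}}$. Under ETH, the smaller threshold can be made quasi-polynomial.

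## 1 Introduction

We study whether the running time guarantees of first order methods can be evaluated in advance for the linear program

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,$$

where $A\in\mathbb R^{m\times n}$. Cole, Hertrich, Tao, and Végh [3] gave guarantees in which $b$, $c$, and $u$ enter only logarithmically. Their parameters are the *fractional circuit imbalance* $\kappa$ and the *max circuit imbalance* $\bar\kappa$ of the space $\mathcal X_A=\ker(A\mid -I)$. We recall the definitions in Section 2.

Call $x\in[0,u]$ *$\delta$-feasible* if $\|Ax-b\|_1\le\delta\|A\|_1$. If the system is feasible and $\|A\|_1\ge1$, the restarted fast gradient method (R-FGM) of [13] finds such a point in

$$O\big(m\|A\|_2\,\kappa(\mathcal X_A)\log(m\|b\|_1/\delta)\big)\tag{1}$$

iterations [3, Theorem 4.1]. For optimization, the bound of [3, Theorem 1.1] grows with $\bar\kappa^3(\mathcal X_A)$. Both algorithms need an upper bound on the relevant measure, and obtain it by repeated doubling.

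It would be a substantial improvement to have a guarantee that can be computed from $A$ and is never much worse than these. The obstacle cited in [3, Section 3.1] is that $\kappa$ is NP-hard to approximate within an exponential factor [6, 17]. However, the algorithms above already spend time polynomial in $\kappa$, and they are efficient only when $\kappa$ is small. The cited hardness statement does not address that range. It is compatible with computing $\kappa$ exactly in time polynomial in the input size and $\kappa$. At the bottom of the range there is indeed an algorithm: $\kappa(\mathcal X_A)=1$ means that $A$ is totally unimodular, which can be tested using Seymour's decomposition [16].

Our main result rules out this improvement. Let $\kappa^*(A)$ be the infimum of $\kappa(\ker(AD))$ over positive diagonal matrices $D$. Thus $\kappa^*(A)\le\kappa(\mathcal X_A)$, and neither row operations nor column rescaling can bring the imbalance below $\kappa^*(A)$. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant.

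**Theorem 1.1.** *Given $A\in\{0,\pm1,\pm2\}^{m\times n}$ with $m\le n$ and at most four nonzero entries per column, it is NP-hard to distinguish between*

$$\text{(a)}\quad \kappa(\mathcal X_A)\le n^4\qquad\text{and}\qquad\text{(b)}\quad\kappa^*(A)\ge 2^{n^{1-\varepsilon}}.$$

Every such matrix has $\kappa(\mathcal X_A)\le4^m$ by Cramer's rule and Hadamard's inequality. This trivial bound is therefore close to the best one can efficiently guarantee, even when the true value is polynomial.

**Corollary 1.2.** *For the matrices in Theorem 1.1, the following hold.*

1. *Unless P = NP, no algorithm running in time $\mathrm{poly}(n,\kappa(\mathcal X_A))$ outputs an upper bound on $\kappa^*(A)$ that is below $2^{n^{1-\varepsilon}}$ for all sufficiently large matrices satisfying (a).*
2. *Unless NP = coNP, no sound, polynomial-time verifiable proof system for the statement $\kappa^*(A)<2^{n^{1-\varepsilon}}$ has polynomial-size proofs for all sufficiently large matrices satisfying (a).*

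In particular, unless NP = coNP, matrices of polynomial circuit imbalance have no efficiently checkable description in the spirit of Seymour's theorem.

**Hoffman constants and actual convergence.** Changing the parameter does not help, because the gap appears in the behavior of R-FGM itself. Let $\theta_{2,2}(A)$ be the least $\theta$ such that, for all $b,u$ with a nonempty feasible region, every $x\in[0,u]$ is within Euclidean distance $\theta\|Ax-b\|_2$ of that region.

**Theorem 1.3.** *The hard instances in Theorem 1.1 can be chosen to have the following additional properties, where $\delta=4^{-n}$ and R-FGM starts at $0$.*

* *In case (a), $\theta_{2,2}(A)\le n^5$. For every feasible $(b,u)$ with $u\in[0,1]^n$, R-FGM run with the estimate $n^4$ finds a $\delta$-feasible point in $O(n^{6.5})$ iterations.*
* *In case (b), $\theta_{2,2}(A)\ge 2^{n^{1-\varepsilon}}/4$. For some feasible $(b,u)$ with $u\in\{0,1\}^n$, R-FGM needs at least $2^{n^{1-\varepsilon}}-1$ iterations to find a $\delta$-feasible point, under any restart rule.*

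**One cost row.** The optimization algorithm of [3] appends a rounded cost vector to $A$ as a new row. The rounding protects against a large imbalance of the extended matrix. Our next result shows that it is hard to tell whether this protection is needed, already for minimum-cost flows. Here one entry may have a long encoding, and in return the small threshold is much lower. We write $\langle B\rangle$ for the encoding length of $B$.

**Theorem 1.4.** *Consider matrices $B=\begin{pmatrix}N&0\\c^\top&-1\end{pmatrix}$ with $n$ columns, where $N$ is a node-arc incidence matrix with one row deleted, and $c$ is rational with all but one entry in $\{0,\pm1\}$. Write $\kappa=\kappa(\mathcal X_B)$.*

1. *It is NP-hard to distinguish $\kappa\le n^\varepsilon$ from $\kappa^*(B)\ge2^n$.*
2. *Under ETH, no polynomial-time algorithm distinguishes $\kappa\le\log^{1+\varepsilon}n$ from $\kappa^*(B)\ge2^n$.*
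3. *Under ETH, there is $\gamma>0$ such that, for every constant $C$, no algorithm running in time $2^{\gamma\kappa}\langle B\rangle^{O(1)}$ outputs a number $U$ with $\kappa^*(B)\le U\le2^{(n\kappa)^C}$.*

**The max circuit imbalance.** A gap for $\kappa$ does not give a gap for $\bar\kappa$, which may be large in both cases. We use a separate construction for it.

**Theorem 1.5.** *Consider integer matrices $A$ with $n$ columns, and write $\bar\kappa=\bar\kappa(\mathcal X_A)$.*

1. *It is NP-hard to distinguish $\bar\kappa\le2^{n^\varepsilon}$ from $\bar\kappa\ge2^{n^{1-\varepsilon}}$.*
2. *Under ETH, no polynomial-time algorithm distinguishes $\bar\kappa\le2^{\log^{2+\varepsilon}n}$ from $\bar\kappa\ge2^{n^{1-\varepsilon}}$.*
3. *Under ETH, for every constant $C$ there is $\gamma>0$ such that no algorithm running in time $\bar\kappa^{\gamma}\langle A\rangle^{O(1)}$ outputs a number $U$ with $\bar\kappa\le U\le(n\bar\kappa)^C$.*

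Theorem 1.5 falls short of a polynomial threshold. We do not know whether $\bar\kappa$ can be estimated as in part 3 in time $\mathrm{poly}(\langle A\rangle,\bar\kappa)$. We also do not settle the complexity of testing $\kappa\le K$ for a general constant $K$. Our results concern evaluating and certifying guarantees; they are not lower bounds on the time needed to solve linear programs.

### 1.1 Our approach

All reductions use one weighted network with a distinguished arc $f$. Cycle weights are small integers, and a cycle through $f$ of weight zero exists exactly when a given digraph has a Hamiltonian path from a given vertex. Now increase the weight of $f$ by a tiny amount $\mu$. If no such cycle exists, all nonzero cycle weights remain comparable. Otherwise, one of them equals $\mu$. This gives Theorem 1.4.

**Bounded entries.** A single cost row cannot give Theorem 1.1: a network matrix with one small integer row has polynomial circuit imbalance [3, Section 8.2]. We therefore take $\mu$ inverse polynomial and connect $1/\mu$ copies of the network in a chain. A circuit running along the chain is multiplied by a gain in each copy. If there is no Hamiltonian path, all gains have absolute value $1+O(\mu)$, and their product stays bounded. A Hamiltonian path provides a gain of $3$ in every copy.

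The coefficient $\mu$ has to be produced by repeated halving. This needs care, because $\mathcal X_A$ has a slack coordinate for every row, so a circuit may ignore any of the halving equations. We produce two small coefficients on separate stretches of a path, one on each side of $f$. A cycle that meets both must then pass through $f$. If there is no Hamiltonian path, its integer weight is nonzero and dominates both coefficients.

**Denominators.** For $\bar\kappa$, we give each copy of the network its own prime $p$ and add $p$ to the weight of $f$. We then attach a coefficient that is divisible by every possible nonzero cycle weight except $\pm p$. A Hamiltonian path produces a circuit that has all these primes in its denominators.

### 1.2 Related work

The closest results are those of Khachiyan [12] on extremal subdeterminants, and of Tunçel [17], who showed that the condition number $\bar\chi$ is NP-hard to approximate within an exponential factor. Dadush, Huiberts, Natura, and Végh [6] related $\bar\chi$ to $\kappa$; their bounds give $\kappa\le\bar\chi\le2n\kappa$ for the kernel of $A$, and so transfer this hardness. Peña, Vera, and Zuluaga [14] relate $\bar\chi$ to Hoffman constants.

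The idea of perturbing an exact linear dependence into a near dependence goes back to [12, 17]. The hardness of finding zero-weight paths in integer-labeled graphs is also known, see [11], and Hamiltonicity has been used for other hardness results about circuits, for example in [2]. Our contribution is to keep *all* circuits well balanced on one side of the reduction, and to amplify the other side with bounded entries.

Several algorithms depend only logarithmically on $\kappa$ or $\kappa^*$ [6, 7, 18]. By Theorem 1.1, even $\log(n+\kappa^*)$ is NP-hard to approximate within $n^{1-\varepsilon}$ for matrices with bounded entries. In contrast, a rescaling whose imbalance is polynomial in $n$ and $\kappa^*$ can be found in polynomial time [6].

We refer to [8] for a survey of circuit imbalances, to [5] for structural consequences of small imbalance, and to [1] for a natural family with exponential $\kappa^*$. Xiong and Freund [20] and Xiong [19] develop more accessible convergence bounds for first order methods; these also depend on $b$ and $c$.

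**Notation.** Logarithms have base two. We write $\mathbf e_i$ for a unit vector, $A_j$ for a column of $A$, and $A_S$ for a column submatrix. As in [3], $\|A\|_1=\max_j\|A_j\|_1$, and $\|A\|_2$ is the spectral norm.

**Overview.** Section 2 describes the circuits of a network with side constraints. Section 3 presents the constructions and their key properties. Section 4 derives the theorems from them. Sections 5, 6, and 7 contain the deferred proofs. Section 8 gives the slow convergence example needed for Theorem 1.3.

## 2 Circuit imbalances and side constraints

A nonzero vector of a subspace $W\subseteq\mathbb R^n$ is *elementary* if its support is inclusion-wise minimal. The measure $\kappa(W)$ is the maximum of $|g_i/g_j|$ over elementary vectors $g$ and indices $i,j$ in the support of $g$. For rational $W$, scale each elementary vector to have coprime integer entries; $\bar\kappa(W)$ is the largest absolute value that occurs. We write $\kappa(A)$ and $\bar\kappa(A)$ when $W=\ker(A)$.

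A vector $g$ *conforms* to $z$ if $g_iz_i>0$ for every $i$ with $g_i\ne0$. Every vector of $W$ is a sum of elementary vectors of $W$ that conform to it, see [3, Lemma 3.2]. We also use three standard observations; the last is the basic lower bound on $\kappa^*$ from [6].

**Lemma 2.1.**

1. *Appending a copy or a negated copy of a column preserves $\kappa(A)$ and $\bar\kappa(A)$, and does not decrease $\kappa^*(A)$.*
2. *Multiplying the columns by numbers with absolute values in $[\alpha,\beta]$, where $\alpha>0$, changes $\kappa(A)$ by at most a factor $\beta/\alpha$.*
3. *If $g,g'$ are elementary in $\ker(A)$ and both supports contain $i$ and $j$, then $\kappa^*(A)^2\ge|g_i/g_j|\cdot|g'_j/g'_i|$.*

*Proof.* In part 1, old elementary vectors remain elementary. An elementary vector using both copies has just two nonzero entries, of equal absolute value. Any other one agrees with an old elementary vector up to renaming and negating a coordinate. Parts 2 and 3 hold because column scaling acts coordinatewise on elementary vectors. In part 3, the product is invariant under this action. ∎

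Consider a digraph with a root $r$ and a *return arc* $(v,r)$ for every node $v\ne r$. Let $N$ be its incidence matrix, with $+1$ at heads and $-1$ at tails, and with the row of $r$ deleted. A loop gives a zero column. Up to scaling, the elementary vectors of $\ker(N)$ are the *signed cycles*. These are obtained by traversing a simple cycle of the underlying multigraph and recording $+1$ on forward arcs and $-1$ on backward arcs.

For a matrix $T$ that vanishes on the return arcs, let

$$B(N,T):=\begin{pmatrix}N&0\\T&-I\end{pmatrix},\qquad\text{so that}\qquad \ker B(N,T)=\{(x,y): Nx=0,\ y=Tx\}.$$

Every negated unit vector is a column of $B=B(N,T)$. Lemma 2.1(1) therefore gives

$$\kappa(\mathcal X_B)=\kappa(B)\qquad\text{and}\qquad\bar\kappa(\mathcal X_B)=\bar\kappa(B).\tag{2}$$

An *atom* is a vector $(g,0)$ with $g$ a signed cycle, or a vector $(0,\pm\mathbf e_i)$. The *master matrix* $H$ has one column $Tx-y$ for each atom $(x,y)$. It is used only in the analysis. The next lemma extends the description of circuits for one added row in [3, Section 8.2].

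**Lemma 2.2.** *Every elementary vector $z$ of $\ker B(N,T)$ can be written as $z=\sum_\omega\lambda_\omega\,\omega$, summing over atoms, where $\lambda\ge0$ is elementary in $\ker(H)$ and each atom with $\lambda_\omega>0$ conforms to $z$.*

*Proof.* Up to scaling, the atoms are the elementary vectors of $\{(x,y):Nx=0\}$. A conformal decomposition in this space gives $z=\sum\lambda'_\omega\omega$ with $\lambda'\ge0$, using only atoms that conform to $z$. We have $H\lambda'=0$.

Choose an elementary vector $\lambda$ of $\ker(H)$ that conforms to $\lambda'$. The vector $\sum\lambda_\omega\omega$ belongs to $\ker B(N,T)$. Its terms cannot cancel, so it is nonzero and conforms to $z$. Since $z$ is elementary, this vector is a positive multiple of $z$. Rescaling $\lambda$ completes the proof. ∎

In particular, $|z_j|$ is the sum of the multipliers of the atoms that use coordinate $j$.

## 3 Main ideas and key statements

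We reduce from the following problem. Given a simple digraph $G$ with $h\ge2$ vertices and a vertex $s$, decide whether $G$ has a directed Hamiltonian path starting at $s$. We call $(G,s)$ *Hamiltonian* if it does. This problem is NP-complete. Under ETH, there is $\gamma_0>0$ such that it has no $O(2^{\gamma_0h})$-time algorithm; see [10] and [4, Chapter 14].

### 3.1 The network

We build a digraph with root $r$ and arc weights $w$. It consists of:

* two nodes $v^-,v^+$ and a *vertex arc* $(v^-,v^+)$ of weight $-1$ for each vertex $v$ of $G$;
* an arc $(u^+,v^-)$ of weight $0$ for each arc $(u,v)$ of $G$;
* a directed path $P$ from $r$ to $s^-$ through new nodes, with exactly $h$ arcs of weight $1$ and any number of arcs of weight $0$;
* a return arc of weight $0$ from every node other than $r$.

Let $f$ be the first arc of weight $1$ on $P$, and let $N$ be the incidence matrix as in Section 2. Let $g^\circ$ be the signed cycle that traverses $f$ forward and otherwise uses only return arcs. It has $\langle w,g^\circ\rangle=1$.

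**Lemma 3.1.** *Every signed cycle $g$ has $|\langle w,g\rangle|\le2h$. Moreover:*

1. *If $(G,s)$ is not Hamiltonian, every signed cycle with $g_f=1$ has $\langle w,g\rangle\ge1$.*
2. *If $(G,s)$ is Hamiltonian, some signed cycle $g^*$ traverses all of $P$ forward and has $\langle w,g^*\rangle=0$.*

### 3.2 A single cost row

Let $P$ have exactly $h$ arcs. For an integer $M\ge2$, set $c:=w+M^{-2}\mathbf e_f$ and $B:=B(N,c^\top)$. This matrix has $O(h^2)$ columns.

**Proposition 3.2.** *If $(G,s)$ is not Hamiltonian, then $\kappa(\mathcal X_B)\le4h+2$. Otherwise, $\kappa^*(B)\ge M$.*

Lemma 3.1 and Proposition 3.2 are proved in Section 5.

### 3.3 Amplification along a chain

Fix an integer $k\ge2$, and let $L:=2^k$ and $\mu:=1/L$. The path $P$ now starts with $r,v_1,\dots,v_{3k+2}$ and continues to $s^-$ by $h-1$ further arcs. These last arcs and $f=(v_{k+1},v_{k+2})$ have weight $1$. The other arcs of $P$ have weight $0$. We single out one arc on each side of $f$,

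$$a:=(r,v_1),\qquad a':=(v_{2k+1},v_{2k+2}),$$

and define two perturbed weight vectors

$$c^{\pm}:=w+2\mu\,\mathbf e_{a'}\pm\mu\,\mathbf e_a .$$

Take $L$ copies of the network that share only the root, with flow vectors $x^1,\dots,x^L$. Let $\hat B$ be the matrix of the system

$$\begin{aligned}Nx^i&=0&&(1\le i\le L),\\ \langle c^-,x^i\rangle-\langle c^+,x^{i+1}\rangle-y_i&=0&&(0\le i\le L),\end{aligned}\tag{3}$$

where $x^0=x^{L+1}=0$. We call the equations in the second line *linking rows*. The matrix $\hat B$ has the form considered in Section 2.

We remove the small coefficients by rescaling. In each copy, give the nodes $v_1,\dots,v_{3k+2}$ the *levels*

$$k,\ k-1,\ \dots,\ 0,\qquad 0,\ 1,\ \dots,\ k,\qquad k-1,\ \dots,\ 0,$$

and give all other non-root nodes level $0$. The level of an arc is the largest level of a non-root endpoint. Multiply each column of an arc of level $\ell$ by $2^{\ell}$, and each row of a node of level $\ell$ by $2^{-\ell}$. Call the result $A_0$, and let $A:=(A_0\mid-A_0)$.

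**Proposition 3.3.** *The $m\times n$ matrix $A$ has entries in $\{0,\pm1,\pm2\}$ and at most four nonzeros per column. It satisfies $n\ge\max\{2m,hL\}$ and $n=O(L(h^2+k))$. If $(G,s)$ is not Hamiltonian, then $\kappa(\mathcal X_A)=O(h^3L^4)$. Otherwise, $\kappa^*(A)\ge3^{L/2}$.*

The proof is given in Section 6.

### 3.4 Amplification with primes

Let $P$ again have exactly $h$ arcs, and fix an integer $R\ge21$. For each prime $p$ with $2h<p\le Rh$, take a copy of the network with flow vector $x^p$, and let

$$\Lambda_p:=\operatorname{lcm}(p+1,\dots,p+2h).$$

The copies share the root, where we add a loop with variable $x_0$. Let $A$ be the integer matrix of the system

$$Nx^p=0,\qquad\langle w+p\,\mathbf e_f,\,x^p\rangle-\Lambda_px_0-y_p=0\qquad\text{for all these primes }p.\tag{4}$$

It has $O(Rh^3)$ columns and can be constructed in time $\mathrm{poly}(R,h)$.

**Proposition 3.4.** *If $(G,s)$ is not Hamiltonian, then $\bar\kappa(\mathcal X_A)\le(5R)^{2h}$. Otherwise, $\bar\kappa(\mathcal X_A)\ge2^{(R-4)h}$.*

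The proof is given in Section 7.

## 4 Putting everything together

We may assume that $h$ exceeds any given constant, by attaching a path in front of $s$. To *pad* a matrix means to append copies of a return arc. By Lemma 2.1(1), padding preserves all the imbalance bounds of Section 3.

*Proof of Theorem 1.1.* Apply Proposition 3.3 with $k=\lceil(3/\varepsilon)\log h\rceil$. The construction takes polynomial time, and $hL\le n=O(h^2L)$.

If $(G,s)$ is not Hamiltonian, then $\kappa(\mathcal X_A)=O(h^3L^4)$, which is at most $(hL)^4\le n^4$ for large $h$.

Since $n^\varepsilon\ge L^\varepsilon\ge h^3$, we have $n^{1-\varepsilon}=O(L/h)$, which is at most $L/2$ for large $h$. Hence $\kappa^*(A)\ge3^{L/2}\ge2^{n^{1-\varepsilon}}$ if $(G,s)$ is Hamiltonian. ∎

*Proof of Corollary 1.2.* For part 1, run the algorithm on the matrix just constructed, for the polynomial number of steps it may use in case (a). It stops with an output below $2^{n^{1-\varepsilon}}$ exactly when $(G,s)$ is not Hamiltonian. For part 2, the proofs would be polynomial-size certificates that $(G,s)$ is not Hamiltonian. ∎

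*Proof of Theorem 1.4.* We use Proposition 3.2. For part 1, pad to a polynomial number $n\ge(4h+2)^{1/\varepsilon}$ of columns and take $M=2^n$.

For part 2, pad to $n=2^{\lceil(4h+2)^{1/(1+\varepsilon)}\rceil}$ columns and take $M=2^n$. Then $4h+2\le\log^{1+\varepsilon}n$, and time polynomial in $\langle B\rangle$ is $2^{o(h)}$.

For part 3, assume that $C$ is an integer, do not pad, and take $M=2^{(n(4h+2))^C}+1$. Then $\langle B\rangle=\mathrm{poly}(h)$. Run the algorithm for the time it may use when $\kappa\le4h+2$. It stops with $U<M$ exactly when $(G,s)$ is not Hamiltonian. With $\gamma=\gamma_0/5$, this takes $O(2^{\gamma_0h})$ time. ∎

*Proof of Theorem 1.5.* Use Proposition 3.4 and pad so that $R\le n=O(Rh^3)$. If $R^\varepsilon\ge h^3$, then $n^{1-\varepsilon}=O(R)$. In that case, Hamiltonian instances have $\bar\kappa\ge2^{(R-4)h}\ge2^{n^{1-\varepsilon}}$ for large $h$. This covers the choices of $R$ in parts 1 and 2.

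For part 1, take $R=h^{\lceil3/\varepsilon\rceil}$. The remaining instances have $\log\bar\kappa\le2h\log(5R)\le h^3\le n^\varepsilon$.

For part 2, take $\log R=\lceil h^{1/(1+\varepsilon/2)}\rceil$. The remaining instances have $\log\bar\kappa=O(\log^{2+\varepsilon/2}n)$. Time polynomial in $\langle A\rangle$ is $2^{o(h)}$.

For part 3, take a constant $R\ge21$ with $R-4\ge2C\log(5R)+1$. Then $(n(5R)^{2h})^C<2^{(R-4)h}$ for large $h$. Run the algorithm for the time it may use when $\bar\kappa\le(5R)^{2h}$. It stops with $U<2^{(R-4)h}$ exactly when $(G,s)$ is not Hamiltonian. With $\gamma=\gamma_0/(4\log(5R))$, this takes $O(2^{\gamma_0h})$ time. ∎

## 5 Analysis of the network

*Proof of Lemma 3.1.* There are $2h$ arcs of nonzero weight, each of weight $\pm1$. This gives the first bound.

Consider a signed cycle with $g_f=1$. The arc $f$ either leaves $r$ or is a bridge once $r$ is deleted, so the cycle passes through $r$. Between $r$ and $f$ it uses only return arcs and arcs of $P$ preceding $f$, all of weight zero. After $f$, it follows $P$ until it takes a return arc or reaches $s^-$. In the first case its weight is at least $1$.

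In the second case it arrives at $s^-$ with weight $h$. It then follows a simple path $Q$ on the nodes $v^\pm$ and takes a return arc. Its weight is $h$, minus the number of forward vertex arcs of $Q$, plus the number of backward ones. This is a positive integer unless $Q$ traverses all $h$ vertex arcs forward.

Suppose that $Q$ does so. The vertex arcs form a perfect matching of the nodes $v^\pm$. Hence $Q$ starts with $(s^-,s^+)$ and alternates between vertex arcs and other arcs. Each of the latter leads from some $u^+$ to some $v^-$, and so corresponds to an arc $(u,v)$ of $G$. We obtain a Hamiltonian path starting at $s$. This proves part 1.

Conversely, a Hamiltonian path starting at $s$ gives such a path $Q$. Together with $P$ and a return arc, it forms the cycle $g^*$. ∎

*Proof of Proposition 3.2.* Suppose that $(G,s)$ is not Hamiltonian. For a signed cycle avoiding $f$, the number $\langle c,g\rangle$ is an integer of absolute value at most $2h$. For a signed cycle using $f$, Lemma 3.1 gives $1\le|\langle c,g\rangle|\le2h+1$.

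Thus the master matrix is a single row whose nonzero entries have absolute values in $[1,2h+1]$. An elementary vector of its kernel has at most two nonzero entries, with ratio at most $2h+1$. Lemma 2.2 and (2) yield $\kappa(\mathcal X_B)\le2(2h+1)$.

If $(G,s)$ is Hamiltonian, then $(g^*,M^{-2})$ and $(g^\circ,1+M^{-2})$ are elementary in $\ker(B)$. Both have entry $1$ on $f$. Applying Lemma 2.1(3) to $f$ and the last coordinate gives $\kappa^*(B)^2\ge M^2$. ∎

## 6 Analysis of the chain

The master matrix of (3) describes a generalized flow network on a path. The circuits of such networks have a classical description. We derive the special case we need, together with a bound on the imbalance.

**Lemma 6.1.** *Let $\rho\ge1$ and $0<\Delta\le1$. Let $H$ have rows $0,\dots,L$, and suppose that each nonzero column is a unit vector or has the form $\mathbf e_{i-1}+\phi\,\mathbf e_i$ with a gain $\phi$ satisfying $1/\rho\le|\phi|\le\rho$. If any two distinct gains differ by at least $\Delta$, then*

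$$\kappa(H)\le2\rho^{2L+3}/\Delta .$$

*Proof.* Let $\lambda$ be elementary in $\ker(H)$, with support $J$. If $J$ contains a zero column or two equal columns, it contains nothing else, and the bound is trivial.

Call two non-unit columns *parallel* if they meet the same two rows. If $J$ contains three distinct parallel columns, it again contains nothing else. The entries of $\lambda$ are then proportional to the pairwise differences of the three gains, so their ratios are at most $2\rho/\Delta$.

Assume that none of these cases occurs. The rows met by $J$ form an interval of $\tau\ge2$ rows, and each consecutive pair in it is joined by a column of $J$. Otherwise, $\lambda$ would split into two kernel vectors. Choose one column for each of these $\tau-1$ pairs. Since $|J|\le\tau+1$, there are at most two further columns. Each of them is a unit vector or is parallel to a chosen column.

Every row of the interval is met at least twice. If $\tau\ge3$, one further column must therefore meet the first row, and the other must meet the last row. If $\tau=2$, then $J$ consists of one joining column and both unit vectors, or of a parallel pair and one unit vector.

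In all cases, $J$ consists of a left end, a possibly empty path of single columns, and a right end. Each end is a unit vector or a parallel pair. A left pair contributes zero to its first row, and a right pair contributes zero to its second row.

Consider a pair with gains $\phi\ne\phi'$ that contributes $\xi$ to its remaining row. Its multipliers have absolute values $|\xi|/|\phi-\phi'|$ times one of $1$, $|\phi|$, $|\phi'|$. They thus lie in

$$\big[\,|\xi|/(2\rho^2),\ \rho|\xi|/\Delta\,\big].$$

The same holds for a unit vector contributing $\xi$.

Scale $\lambda$ so that the left end contributes $1$. Each column of the path multiplies the absolute value of the amount passed on by $|\phi|$. Hence the multipliers along the path, and the contribution of the right end, have absolute values in $[\rho^{-L},\rho^L]$. All nonzero $|\lambda_j|$ therefore lie between $\rho^{-L-2}/2$ and $\rho^{L+1}/\Delta$. ∎

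The next lemma is where the positions of $a$, $f$, and $a'$ matter.

**Lemma 6.2.** *Suppose that $(G,s)$ is not Hamiltonian, and let $\rho=(1+\mu)/(1-\mu)$. For every signed cycle $g$, the numbers $\langle c^+,g\rangle$ and $\langle c^-,g\rangle$ are integer multiples of $\mu$ with absolute value at most $2h+1$. Either both are zero, or both are nonzero and the ratio of their absolute values lies in $[1/\rho,\rho]$.*

*Proof.* The first statement follows from Lemma 3.1, because $1/\mu$ is an integer and $3\mu\le1$.

If $g_a=0$, the two numbers are equal. Otherwise, we may assume $g_a=1$. The cycle then leaves $r$ along $P$ and follows it forward. If it takes a return arc before $f$, then $\langle c^\pm,g\rangle=\pm\mu$.

In the remaining case, $g_f=1$ and $g_{a'}\in\{0,1\}$. By Lemma 3.1(1), $\zeta:=\langle w,g\rangle+2\mu g_{a'}\ge1$. We have $\langle c^\pm,g\rangle=\zeta\pm\mu$, and $1\le(\zeta+\mu)/(\zeta-\mu)\le\rho$. ∎

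*Proof of Proposition 3.3.*

**Entries and size.** The levels of adjacent non-root nodes differ by at most one. Hence the nonzero entries of $A_0$ in the network rows are $\pm1$ or $\pm2$. Arcs of nonzero weight have level $0$, while $a$ and $a'$ have level $k$. So the nonzero entries in the linking rows are also $\pm1$ or $\pm2$. Each column meets at most two rows of each kind.

The columns of the return arcs and of the $y_i$ are still the negated unit vectors. This gives $n\ge2m$. Each copy of the network has at least $h$ and at most $O(h^2+k)$ arcs, which gives the other bounds on $n$. The column multipliers lie in $[1,L]$, so Lemma 2.1 yields

$$\kappa(\mathcal X_A)=\kappa(A_0)\le L\,\kappa(\hat B)\qquad\text{and}\qquad\kappa^*(A)\ge\kappa^*(A_0)=\kappa^*(\hat B).\tag{5}$$

**The non-Hamiltonian case.** The master matrix $H$ of $\hat B$ has the columns $\pm\mathbf e_i$ and, for each signed cycle $g$ in copy $i$, the column

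$$-\langle c^+,g\rangle\,\mathbf e_{i-1}+\langle c^-,g\rangle\,\mathbf e_i .$$

Divide each nonzero column by its first nonzero entry. By Lemma 6.2, the divisors have absolute values in $[\mu,2h+1]$, and the resulting columns have the form required in Lemma 6.1.

Each gain is a fraction with an integer denominator of absolute value at most $(2h+1)L$. Distinct gains therefore differ by at least $\Delta=((2h+1)L)^{-2}$. Since $\mu\le1/4$, we have $\rho\le1+3/L$, and so $\rho^{2L+3}=O(1)$. Lemmas 6.1 and 2.1(2) give

$$\kappa(H)\le(2h+1)L\cdot2\rho^{2L+3}/\Delta=O(h^3L^3).$$

Write an elementary vector of $\ker(\hat B)$ as in Lemma 2.2. The master columns of one copy lie in a two-dimensional space, so at most three of them have positive multipliers. By conformity, each $y_i$ is used by at most one atom. Every nonzero entry therefore has absolute value between the smallest positive multiplier and three times the largest. Hence $\kappa(\hat B)\le3\kappa(H)$, and (5) gives $\kappa(\mathcal X_A)=O(h^3L^4)$.

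**The Hamiltonian case.** The cycle $g^*$ has $\langle c^+,g^*\rangle=3\mu$ and $\langle c^-,g^*\rangle=\mu$. Consider the solutions of (3) supported on $y_0$, $y_L$, and the arcs of $g^*$ in all copies. They are given by

$$x^i=\lambda_ig^*,\qquad\lambda_i=3\lambda_{i+1}\ \ (1\le i<L),\qquad y_0=-3\mu\lambda_1,\qquad y_L=\mu\lambda_L .$$

They form a one-dimensional space, so the nonzero ones are elementary. They satisfy $|y_0/y_L|=3^L$.

The cycle $g^\circ$ has $\langle c^\pm,g^\circ\rangle=1$. The same argument gives an elementary vector with $|y_L/y_0|=1$. Lemma 2.1(3) and (5) now give $\kappa^*(A)\ge3^{L/2}$. ∎

## 7 Analysis of the construction with primes

We use two classical estimates:

* $\operatorname{lcm}(1,\dots,d)\le3^d$ for all $d\ge1$ [9];
* the product of the primes up to $x$ is at least $2^x$ for $x\ge41$ [15].

We also need a known divisibility fact, whose short proof we include.

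**Lemma 7.1.** *For positive integers $p$ and $d$, $\operatorname{lcm}(p+1,\dots,p+d)$ divides $\binom{p+d}{d}\operatorname{lcm}(1,\dots,d)$.*

*Proof.* Fix a prime $q$. Let $q^\alpha$ be its highest power dividing one of $p+1,\dots,p+d$, and let $q^\beta$ be its highest power not exceeding $d$.

For each $i\ge1$, take the number of multiples of $q^i$ among $p+1,\dots,p+d$ and subtract the number among $1,\dots,d$. The exponent of $q$ in $\binom{p+d}{d}$ is the sum of these differences. All of them are nonnegative, and those with $\beta<i\le\alpha$ are positive. The exponent is thus at least $\alpha-\beta$. ∎

For $p\le Rh$ and $R\ge21$, it follows that

$$\Lambda_p\le3^{2h}\left(\frac{\mathrm e(R+2)}2\right)^{2h}\le(5R)^{2h}.\tag{6}$$

*Proof of Proposition 3.4.* By (2), it suffices to bound $\bar\kappa(A)$. The master matrix has one row for each prime. The loop gives the columns $\pm(\Lambda_p)_p$. Every other column has the form $d\,\mathbf e_p$ with $d$ an integer.

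**The non-Hamiltonian case.** By Lemma 3.1, each nonzero $d$ in row $p$ satisfies

$$|d|\in\{1,\dots,2h\}\cup\{p+1,\dots,p+2h\}.$$

All these numbers divide $\Lambda_p$, since any $2h$ consecutive integers include a multiple of each of $1,\dots,2h$.

Write an elementary vector $z$ of $\ker(A)$ as in Lemma 2.2. By conformity, at most one orientation of the loop is used. There are three possibilities for the support of $\lambda$.

* It is a single zero column. Then $z$ is a multiple of a signed cycle.
* It consists of two nonzero columns $d\,\mathbf e_p$ and $d'\mathbf e_p$, neither coming from the loop. We can scale the multipliers to $|d'|$ and $|d|$. Then $z$ is integral, with entries of absolute value at most $2(p+2h)$. This is at most $(p+2h-1)(p+2h)\le\Lambda_p$.
* It consists of the loop and one nonzero column $d_p\mathbf e_p$ for each prime. We can scale the multipliers to $1$ and $\Lambda_p/|d_p|$. These are integers, and the corresponding atoms have disjoint supports.

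In every case, $z$ is proportional to an integer vector with entries of absolute value at most $\max_p\Lambda_p$. The claim follows from (6).

**The Hamiltonian case.** We have $\langle w+p\,\mathbf e_f,g^*\rangle=p$. The solutions of (4) supported on the loop and the arcs of $g^*$ in all copies are therefore given by

$$x^p=\frac{\Lambda_p}{p}\,x_0\,g^*\qquad\text{for all }p.$$

They form a one-dimensional space, so the nonzero ones are elementary. Since $p>2h$, the prime $p$ does not divide $\Lambda_p$. In an integral solution, $x_0$ must then be divisible by every prime $p$ in the construction. Consequently,

$$\bar\kappa(A)\ \ge\prod_{2h<p\le Rh}p\ \ge\ \frac{2^{Rh}}{3^{2h}}\ \ge\ 2^{(R-4)h}.\qquad∎$$

## 8 A slow convergence example for R-FGM

It remains to turn a large circuit imbalance into slow convergence. On the objective $\frac12\|Ax-b\|_2^2$, consider any iteration

$$v^t=x^t+\beta_t(x^t-x^{t-1}),\qquad x^{t+1}=\Pi_{[0,u]}\big(v^t-\eta_tA^\top(Av^t-b)\big),\tag{7}$$

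where $x^{-1}=x^0=0$, $\beta_t\in[0,1]$, $\eta_t\in[0,\|A\|_2^{-2}]$, and $\Pi_{[0,u]}$ is the Euclidean projection. The coefficients may be chosen adaptively. R-FGM has this form, with a restart corresponding to $\beta_t=0$.

**Lemma 8.1.** *Suppose that the negative of every column of $A$ is also a column, and that $\kappa:=\kappa(A)\ge2$. There are $u\in\{0,1\}^n$ and $b$ such that the feasible region is a single point of Euclidean norm $1$, and*

$$\frac1{m\,\kappa(\mathcal X_A)}\le\|b\|_2\le\frac{\max_j\|A_j\|_2}{\kappa}.$$

*For these data, every iteration (7) satisfies $\|Ax^t-b\|_1\ge\|b\|_1/2$ for all $t\le\kappa-1$.*

*Proof.* Choose an elementary vector $g$ of $\ker(A)$ with $g_i=1$ and $|g_j|=\kappa$. Let $S$ be its support without $i$. The columns of $A_S$ are linearly independent, $A_Sg_S=-A_i$, and $\|g_S\|_2\ge\kappa$. The least singular value $\sigma$ of $A_S$ thus satisfies $0<\sigma\le\|A_i\|_2/\kappa$.

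Let $z$ be a corresponding unit right singular vector, extended by zeros outside $S$. By exchanging columns of $S$ for their negatives, we may assume $z\ge0$. Let $u$ be the indicator vector of $S$, and let $b=Az$. Then $z$ is the only feasible point, and $\|b\|_2=\sigma$. Applying the definition of $\theta_{2,2}(A)$ to $x=0$ gives $1\le\theta_{2,2}(A)\|b\|_2$. The lower bound on $\|b\|_2$ follows, since $\theta_{2,2}(A)\le m\,\kappa(\mathcal X_A)$ by [3, Lemma 3.5].

We show by induction that for $t\le\kappa-1$,

$$x^t=\xi_tz\qquad\text{with}\qquad0\le\xi_t-\xi_{t-1}\le t/\kappa^2 .$$

Summing these inequalities gives $0\le\xi_t\le t(t+1)/(2\kappa^2)\le1/2$.

The case $t=0$ is clear. For the step to $t+1\le\kappa-1$, write $v^t=\nu z$, where $\xi_t\le\nu\le\xi_t+t/\kappa^2\le1$. On $S$, the gradient step gives $\xi_{t+1}z$ with

$$\xi_{t+1}=\nu+\eta_t\sigma^2(1-\nu).$$

Since $\eta_t\sigma^2\le1/\kappa^2$, we get $0\le\xi_{t+1}-\xi_t\le(t+1)/\kappa^2$. In particular, $\xi_{t+1}\le1/2$. The projection leaves the coordinates in $S$ unchanged and sets the others to zero. This completes the induction.

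The last assertion of the lemma follows from $Ax^t-b=-(1-\xi_t)b$. ∎

*Proof of Theorem 1.3.* We use the matrices $A=(A_0\mid-A_0)$ from the proof of Theorem 1.1. They satisfy $\|A_j\|_2\le4$, $1\le\|A\|_1\le8$, and $\|A\|_2\le4\sqrt n$.

In case (a), $\theta_{2,2}(A)\le m\,\kappa(\mathcal X_A)\le n^5$. If $(b,u)$ is feasible and $u\in[0,1]^n$, then $\|b\|_1\le8n$. With the estimate $n^4$ and $\delta=4^{-n}$, the bound (1) becomes $O(n^{6.5})$.

In case (b), $\kappa(A)\ge\kappa^*(A)\ge2^{n^{1-\varepsilon}}$. Take $b$ and $u$ from Lemma 8.1. Then $\theta_{2,2}(A)\ge1/\|b\|_2\ge\kappa(A)/4$. Using $\kappa(\mathcal X_A)\le4^m$ and $n\ge2m$, we obtain for all $t\le\kappa(A)-1$ and large $n$ that

$$\|Ax^t-b\|_1\ \ge\ \frac1{2m\,4^m}\ \ge\ \frac{1}{n\,2^n}\ >\ 8\cdot4^{-n}\ \ge\ \delta\|A\|_1 .$$

None of these iterates is $\delta$-feasible. ∎
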